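\documentclass[11pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amsfonts}
\usepackage{paralist}
\usepackage{cite}
\usepackage{hyperref}

\parskip\smallskipamount
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Impact of competition between unequal energy stores:\\
  sharp bounds on profit and welfare}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  We study Cournot competition between $n$ energy stores which live by
  arbitrage and are large enough to move prices.  For linear price
  functions, Cruise, Flatley and Zachary showed that $n$ identical
  unconstrained stores retain a fraction $4n/(n+1)^2$ of their
  cooperative profit.  We allow each store its own capacity, input and
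  output rates, efficiency and initial level.  The fraction retained is
  then at least $4/(n+C)$, where $C$ depends only on the relative spread
  over time of prices and of price sensitivities.

  For lossless stores of arbitrary dimensions the exact worst case is
  $4/(n+3)$, provided that the price sensitivities vary by a factor
  $\kappa\le(n+3)/4$.  The same constant is exact for two classes of
  stores with losses, for any~$\kappa$.  For social welfare the exact
  constant in these two classes, and for lossless stores with
  $\kappa\le4/3$, is $(2n+4)/(3n+5)$.  Some restriction is needed: two
  lossless stores may realise only a fraction of order $\kappa^{-1/2}$ of
  the available profit and welfare.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A store which buys energy when it is cheap and sells it when it is dear
narrows the price differences from which it earns its income.  When
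several stores compete, each ignores the part of this damage which falls
on the others, and their combined income may be much less than a single
owner would obtain.  The size of the shortfall matters to anyone who must
recover the cost of building a store.  The gap between the welfare which
the stores create and that which they could create matters similarly to
the designer of the market.

The stores in a real system are far from alike: some hold much energy and
move it slowly, while others hold little and move it fast.  Such stores
need not be simply rivals.  A slow store may refill a fast one between two
price peaks, so that together they deliver what neither could deliver
alone; see Zachary \emph{et al}~\cite{ZTECA} on this
\emph{cross-charging}.  Competing stores can cross-charge only through the
market, where the seller and the buyer both hold back.  Thus unequal
stores may lose by trading too little with each other, as well as by
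trading too much with everyone else.

Existing bounds mostly concern identical stores.  Cruise, Flatley and
Zachary~\cite[Theorem~5]{CFZ} show that, with linear price functions, $n$
stores with a common efficiency and no capacity or rate constraints earn
$4n/(n+1)^2$ times the cooperative profit.  Anunrojwong \emph{et
  al}~\cite{ABBX}, in a stochastic two-settlement model, bound the ratio
of optimal to equilibrium welfare by $(n+1)^2/(n(n+2))$; they also give a
bound for unequal capacities in terms of the Herfindahl index.  Jiang, Nie
and Skoulakis~\cite{JNS} obtain the constant $(n+1)^2/(n(n+2))$ in
continuous time, for stochastic demand and any convex constraint set which
is the same for all the stores.  Hu, Ludkovski and Zhang~\cite{HLZ}
characterise equilibria between unequal stores, with quadratic penalties
in place of constraints.  Unequal \emph{producers} in a single-period
Cournot market are well understood: see Tsitsiklis and Xu~\cite{TX} for
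profit, Johari and Tsitsiklis~\cite{JT} for welfare, and Kluberg and
Perakis~\cite{KP} for several products.  Producers, however, do not buy
from one another.

In the present paper we extend the theorem of~\cite{CFZ} to stores with
arbitrary capacities, rates and efficiencies, within the deterministic
model of that paper.  Let $\Pi$ be the total profit at equilibrium and
$\Pi^*$ the cooperative profit.  Let $\kappa$ be the ratio of the largest
to the smallest price sensitivity, and $\Gamma$ the same ratio for the
prices in the absence of storage.  We show that always
\begin{displaymath}
  \Pi\ge\frac{4}{n+3+\kappa\Gamma^2}\,\Pi^*,
\end{displaymath}
however long the time horizon.  Our main result is the sharp bound
\begin{displaymath}
  \Pi\ge\frac{4}{n+3}\,\Pi^*,
\end{displaymath}
which holds for all lossless stores when $\kappa\le(n+3)/4$, and for two
classes of stores with losses whatever the value of~$\kappa$.  The
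companion constant for welfare is $(2n+4)/(3n+5)$, which decreases to
$2/3$, whereas that for identical stores increases to~$1$.  These
constants are those of a single-period market with affine demand and
unequal costs (compare~\cite{TX,JT}).  What is new is that they survive
cross-charging, and that constraints alone are enough to approach them.
They do not survive for all~$\kappa$: for lossless stores the worst value
of $\Pi^*/\Pi$ is of order $n+\sqrt\kappa$.

Section~\ref{sec:model} gives the model and describes equilibria in terms
of the marginal prices seen by the individual stores.

In Section~\ref{sec:single} we consider how one store changes prices.  We
deduce that the responses of any two lossless stores to the same prices
are nonnegatively correlated, which is the fact that limits the role of
cross-charging.

In Section~\ref{sec:competing} we use this to replace the marginal prices
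of the $n$ stores by a single price vector, and so to bound the
cooperative solution.  We then prove the main results and give the
examples which show them to be sharp.

Finally, Section~\ref{sec:variant} treats operating costs and nonlinear
price functions.

\section{Model}
\label{sec:model}

We follow~\cite{CFZ}.  There are times $t=1,\dots,T$ and stores
$j=1,\dots,n$.  Store~$j$ has capacity $E_j\ge0$, input and output rates
$P_{Ij},P_{Oj}>0$, and efficiency $\epsilon_j\in(0,1]$; it is
\emph{lossless} if $\epsilon_j=1$.  As in~\cite[Theorem~5]{CFZ}, each store
finishes at the level at which it starts, here denoted $s_j\in[0,E_j]$.  A
\emph{policy} is a vector of levels $S_j=(S_{j0},\dots,S_{jT})$, with
increments $x_t(S_j)=S_{jt}-S_{j,t-1}$, such that
\begin{displaymath}
  S_{j0}=S_{jT}=s_j,\qquad 0\le S_{jt}\le E_j,\qquad
  -P_{Oj}\le x_t(S_j)\le P_{Ij}.
\end{displaymath}
Write $x^\pm=\max(\pm x,0)$ and $h_j(x)=x^+-\epsilon_jx^-$.  The net
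purchase of store~$j$ at time~$t$ is $z_{jt}=h_j(x_t(S_j))$, and the total
is $Z_t=\sum_jz_{jt}$.  The market clears at the price $q_t=p_t(Z_t)$,
where (until Section~\ref{sec:variant})
\begin{equation}
  \label{eq:linear}
  p_t(x)=\bar p_t+p'_tx,\qquad \bar p_t>0,\quad p'_t>0.
\end{equation}
Let $p_{\min}$ and $p_{\max}$ be the least and greatest of the $\bar p_t$,
and put
\begin{displaymath}
  \Gamma=\frac{p_{\max}}{p_{\min}},\qquad
  \kappa=\frac{\max_tp'_t}{\min_tp'_t},\qquad
  \|z\|^2=\sum_tp'_tz_t^2,\qquad \|v\|_*^2=\sum_t\frac{v_t^2}{p'_t}.
\end{displaymath}

The cost to store~$j$ is $q\cdot z_j=\sum_tq_tz_{jt}$, and its
\emph{marginal price} at time~$t$ is
\begin{displaymath}
  u_{jt}=q_t+p'_tz_{jt}.
\end{displaymath}
We keep the standing assumption of~\cite{CFZ} that the cost to a store
increases with its purchase, so that $u_{jt}\ge0$ for all trades within
the rate constraints.  The cost to each store is then convex in its own
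policy.  A \emph{Nash equilibrium} is a set of policies each of which
minimises the cost to its store given the others; one exists
by~\cite[Theorem~1]{CFZ}.

The total profit of the stores and the gain in social welfare are
\begin{equation}
  \label{eq:PiW}
  \Pi=-\bar p\cdot Z-\|Z\|^2,\qquad
  W=-\sum_t\int_0^{Z_t}p_t(x)\,dx=-\bar p\cdot Z-\tfrac12\|Z\|^2 .
\end{equation}
We reserve $\Pi$ and $W$ for the values at an equilibrium, and write
$\Pi^*$ and $W^*$ for the respective maxima over all sets of policies.  We
also need the profit which store~$j$ could make as a price taker at prices
$v\in\R^T$, namely
\begin{displaymath}
  f_j(v)=\max_{S_j}\Bigl(-\sum_tv_th_j(x_t(S_j))\Bigr).
\end{displaymath}
The function $f_j$ is convex and nonnegative.

We recall two standard facts about a single store, dropping the
subscript~$j$.  The first is the Kuhn--Tucker condition
(see~\cite[Proposition~1]{CFZ}), in which the rates may depend on~$t$.  If
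$S$ minimises $\sum_tC_t(x_t(S))$, where the $C_t$ are convex functions on
$\R$, then there is a \emph{multiplier} $\mu\in\R^T$ such that each
$x_t(S)$ minimises $C_t(x)-\mu_tx$ subject to the rate constraints, and
\begin{equation}
  \label{eq:slack}
  \mu_{t+1}>\mu_t\ \Longrightarrow\ S_t=E,\qquad
  \mu_{t+1}<\mu_t\ \Longrightarrow\ S_t=0.
\end{equation}
For any policy and any $\mu$ we have
$-\sum_t\mu_tx_t(S)=\sum_{t<T}(\mu_{t+1}-\mu_t)(S_t-s)$.  Hence
\begin{equation}
  \label{eq:L}
  -\sum_t\mu_tx_t(S)\le L(\mu):=\sum_{t<T}
  \bigl[(E-s)(\mu_{t+1}-\mu_t)^++s(\mu_{t+1}-\mu_t)^-\bigr],
\end{equation}
with equality when \eqref{eq:slack} holds.

The second fact is that a policy splits into \emph{cycles}.  The cycle
$(r,t,\alpha)$ puts an amount $\alpha>0$ into the store at time~$r$ and
takes it out at time~$t$, which may be earlier or later.

\begin{proposition}
  \label{prop:cycles}
  The increments of any policy~$S$ are the sum of finitely many cycles
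  $(r,t,\alpha)$, each with $x_r(S)>0>x_t(S)$, such that the deletion of
  any set of these cycles leaves a policy.
\end{proposition}
\begin{proof}
  Cut $[0,E]$ into bands at the points $S_0,\dots,S_T$.  For a band of
  height~$\alpha$ lying above~$s$, take a cycle $(r,t,\alpha)$ for each
  maximal run of times $r,\dots,t-1$ at which the level is at or above the
  top of the band.  For a band lying below~$s$, take a cycle
  $(r,t,\alpha)$ for each maximal run $t,\dots,r-1$ at which the level is
  at or below the bottom of the band.  These cycles sum to the increments
  of~$S$.  Deleting some of them moves each level towards~$s$ and each
  increment towards~$0$, without overshooting.
\end{proof}

At fixed prices~$v$ the policy earns $\sum\alpha(\epsilon v_t-v_r)$, the
sum being over its cycles.  Since unprofitable cycles may be deleted,
\begin{equation}
  \label{eq:fcycles}
  f(v)=\max_S\sum\alpha(\epsilon v_t-v_r)^+ .
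\end{equation}

\begin{proposition}
  \label{prop:nash}
  A set of policies is a Nash equilibrium if and only if
  $f_j(u_j)=-u_j\cdot z_j$ for every~$j$.  In that case
  $p_{\min}\le u_{jt}\le p_{\max}$ for all $j$ and $t$.
\end{proposition}
\begin{proof}
  The true cost to store~$j$ and its cost at the fixed prices $u_j\ge0$
  are convex functions of its policy, with the same directional
  derivatives at~$S_j$.  So $S_j$ minimises one if and only if it
  minimises the other.

  At an equilibrium every cycle $(r,t,\alpha)$ of store~$j$ therefore has
  $u_{jr}\le\epsilon_ju_{jt}$, and so $q_r<u_{jr}\le u_{jt}<q_t$.  Also
  $u_{jt}=q_t$ when the store is idle.  Thus all marginal prices lie
  between $\min_tq_t$ and $\max_tq_t$.  Further, no store buys at a
  time~$t$ at which $q_t$ is greatest, so that there
  $q_t\le\bar p_t\le p_{\max}$.  Likewise $\min_tq_t\ge p_{\min}$.
\end{proof}

\section{The single store in a market}
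\label{sec:single}

In this section we work with a modified store, in which time is weighted
and losses are replaced by a charge on output.  Later the weights will
absorb variation in the price sensitivities, and the charge will represent
inefficiency on a logarithmic scale of prices.

Fix weights $\omega_t>0$, and write $\ip ab=\sum_t\omega_ta_tb_t$ and
$|a|^2=\ip aa$ for vectors $a,b\in\R^T$.  An \emph{auxiliary store} has
parameters $E,s,P_I,P_O$ as before, together with a charge $c\ge0$.  It
chooses $y\in[-P_O,P_I]^T$ such that the levels
$S_t=s+\sum_{r\le t}\omega_ry_r$ lie in $[0,E]$ and $S_T=s$, and it pays
$k(y)=c\sum_t\omega_ty_t^-$.  Its profit as a price taker is
\begin{displaymath}
  g(v)=\max_y\bigl(-\ip vy-k(y)\bigr).
\end{displaymath}
Add and subtract $\ip\mu y$, apply \eqref{eq:L}, and maximise over each
$y_t$ separately.  This bounds $g(v)$ for every~$\mu$, with equality when
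$\mu$ is a multiplier.  Thus
\begin{equation}
  \label{eq:dual}
  g(v)=\min_\mu\Bigl(L(\mu)+\sum_t\omega_t
  \bigl[P_I(\mu_t-v_t)^++P_O(v_t-\mu_t-c)^+\bigr]\Bigr).
\end{equation}

\subsection{Impact of a store on prices}

Fix also $\tau>0$.  The \emph{response} $y(a)$ of an auxiliary store to
prices $a\in\R^T$ is the unique feasible maximiser of
$-\ip ay-k(y)-\frac\tau2|y|^2$.  The resulting prices are
\begin{displaymath}
  Ja=a+\tau y(a).
\end{displaymath}
As in Proposition~\ref{prop:nash}, $y(a)$ attains the maximum in $g(Ja)$.
Adding the inequalities which express the optimality of $y(a)$ and of
$y(b)$ gives
\begin{equation}
  \label{eq:monotone}
  \ip{y(a)-y(b)}{a-b}\le0.
\end{equation}
Since $\sum_t\omega_ty_t=0$ for feasible~$y$, the map $J$ commutes with
the addition of a constant to all prices.

\begin{proposition}
  \label{prop:J}
  For all $a,b\in\R^T$,
  \begin{compactenum}[(i)]
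  \item $\bigl((Ja)_{t+1}-(Ja)_t\bigr)^\pm\le(a_{t+1}-a_t)^\pm$ for
    $1\le t<T$;
  \item $\sum_t\omega_t\bigl((Ja)_t-(Jb)_t\bigr)^+
    \le\sum_t\omega_t(a_t-b_t)^+$.
  \end{compactenum}
\end{proposition}
\begin{proof}
  Let $y=y(a)$, with levels $S$ and multiplier $\mu$.  Then
  $\tau y_t=\phi(\mu_t-a_t)$, where
  \begin{displaymath}
    \phi(\xi)=\min(\tau P_I,\xi^+)-\min\bigl(\tau P_O,(\xi+c)^-\bigr)
  \end{displaymath}
  is nondecreasing and $1$-Lipschitz.  Hence
  $(Ja)_t=a_t+\phi(\mu_t-a_t)$ is a function of $(a_t,\mu_t)$, the same
  for all~$t$, which is nondecreasing in both arguments and $1$-Lipschitz
  in the first.

  If $\mu_{t+1}\le\mu_t$, this gives
  $(Ja)_{t+1}-(Ja)_t\le(a_{t+1}-a_t)^+$.  If $\mu_{t+1}>\mu_t$, then
  $S_t=E$, so that $y_t\ge0\ge y_{t+1}$ and the same inequality holds.
  The negative parts are treated symmetrically, and (i) follows.

  For (ii), let $\tilde y=y(b)$, with levels $\tilde S$ and multiplier
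  $\tilde\mu$, and let $A=\{t:\mu_t>\tilde\mu_t\}$.  We claim that
  \begin{equation}
    \label{eq:pointwise}
    \bigl((Ja)_t-(Jb)_t\bigr)^+
    \le(a_t-b_t)^++\tau(y_t-\tilde y_t)\mathbf 1_A(t).
  \end{equation}
  For $t\notin A$ this follows from the monotonicity and Lipschitz
  properties just noted.  For $t\in A$ the right side is at least
  $(Ja)_t-(Jb)_t$, and it is nonnegative because
  \begin{displaymath}
    \tau(y_t-\tilde y_t)\ge\phi(\tilde\mu_t-a_t)-\phi(\tilde\mu_t-b_t)
    \ge-(a_t-b_t)^+ .
  \end{displaymath}

  Now let $t_0+1,\dots,t_1$ be a maximal run of times in~$A$.  If $t_0>0$,
  then between $t_0$ and $t_0+1$ either $\mu$ rises or $\tilde\mu$ falls,
  so that $S_{t_0}=E$ or $\tilde S_{t_0}=0$ by~\eqref{eq:slack}.  Thus
  $S_{t_0}\ge\tilde S_{t_0}$, and this is also true if $t_0=0$.  If
  $t_1<T$, then between $t_1$ and $t_1+1$ either $\mu$ falls or
  $\tilde\mu$ rises, so that $S_{t_1}=0$ or $\tilde S_{t_1}=E$.  Thus
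  $S_{t_1}\le\tilde S_{t_1}$, and this is also true if $t_1=T$.  It
  follows that $\omega_t(y_t-\tilde y_t)$ has a nonpositive sum over the
  run, and hence over~$A$.  Summing \eqref{eq:pointwise} with the weights
  $\omega_t$ gives~(ii).
\end{proof}

\subsection{Impact of a store on other stores}

The next result says that one auxiliary store never creates opportunities
for another, and that the two trade in the same direction on average.
They may well trade in opposite directions at most individual times.

\begin{theorem}
  \label{thm:substitutes}
  Consider two auxiliary stores with the same weights and the same~$\tau$,
  but otherwise arbitrary parameters.  Then, for all $a\in\R^T$,
  \begin{displaymath}
    g_2(J_1a)\le g_2(a)\qquad\text{and}\qquad\ip{y_1(a)}{y_2(a)}\ge0.
  \end{displaymath}
\end{theorem}
\begin{proof}
  Let $\mu$ attain the minimum in the formula \eqref{eq:dual} for
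  $g_2(a)$, and use $J_1\mu$ in the same formula for $g_2(J_1a)$.  By
  Proposition~\ref{prop:J}(i), $L_2(J_1\mu)\le L_2(\mu)$.  By
  Proposition~\ref{prop:J}(ii), applied to the pairs $(\mu,a)$ and
  $(a,\mu+c_2)$, neither of the other two sums increases; here we use
  $J_1(\mu+c_2)=J_1\mu+c_2$.  This proves the first assertion.

  Now put $y=y_2(a)$ and $b=J_2a=a+\tau y$, so that $y$ attains $g_2(b)$.
  Then
  \begin{displaymath}
    g_2(b)\ge g_2(J_1b)\ge-\ip{J_1b}y-k_2(y)=g_2(b)-\tau\ip{y_1(b)}y .
  \end{displaymath}
  Hence $\ip{y_1(b)}y\ge0$.  Since $b-a=\tau y$, the
  inequality~\eqref{eq:monotone} gives $\ip{y_1(a)}y\ge\ip{y_1(b)}y$.
\end{proof}

\begin{remark}
  Proposition~\ref{prop:J} is modelled on the theory of order-preserving
  conservative maps of Crandall and Tartar~\cite{CT}.  The passage from
  the first assertion of Theorem~\ref{thm:substitutes} to the second is a
  classical argument for resolvents of monotone operators; see
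  Br\'ezis~\cite[Chapter~IV]{Bre}.
\end{remark}

\section{Competing stores in a market}
\label{sec:competing}

We return to the $n$ stores of Section~\ref{sec:model} and fix a Nash
equilibrium.  Put
\begin{displaymath}
  A_n=\frac{(n+1)^2}{4n},\qquad B_n=\frac{(n+1)^2}{n(n+2)}.
\end{displaymath}
These are the known constants for identical stores~\cite{CFZ,ABBX,JNS}.

\subsection{The cooperative solution}

At the equilibrium each store optimises against its own marginal
prices~$u_j$.  To bound what cooperation can achieve we look for one price
vector which serves nearly as well for all of them.  Let
$\bar u=\frac1n\sum_ju_j$, and call $v\in\R^T$ a
\emph{$(\lambda,K)$-price} if
\begin{displaymath}
  \sum_jf_j(v)\le\lambda\sum_jf_j(u_j),\qquad
  \|v-\bar u\|_*^2\le K\sum_j\|u_j-\bar u\|_*^2 .
\end{displaymath}

\begin{proposition}
  \label{prop:reduction}
  If there is a $(\lambda,K)$-price, then
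  \begin{displaymath}
    \Pi^*\le\max(\lambda,\,A_n+K/4)\,\Pi,\qquad
    W^*\le\max(\lambda,\,B_n+K/2)\,W.
  \end{displaymath}
\end{proposition}
\begin{proof}
  Put $R=\sum_jf_j(u_j)\ge0$ and
  $V=\sum_j\|u_j-\bar u\|_*^2=\sum_j\|z_j-Z/n\|^2$.  By
  Proposition~\ref{prop:nash} and \eqref{eq:PiW},
  \begin{equation}
    \label{eq:account}
    \Pi=R+\sum_j\|z_j\|^2=R+V+\frac1n\|Z\|^2,\qquad
    W=R+V+\frac{n+2}{2n}\|Z\|^2 .
  \end{equation}
  Let $v$ be a $(\lambda,K)$-price.  Since
  $\bar u_t=\bar p_t+(1+1/n)p'_tZ_t$, we have $\|v-\bar p\|_*\le M$, where
  $M=\sqrt{KV}+(1+1/n)\|Z\|$.  The total purchases $Y$ under any set of
  policies satisfy $-v\cdot Y\le\sum_jf_j(v)\le\lambda R$, and so
  $-\bar p\cdot Y\le\lambda R+M\|Y\|$.  Maximising over $\|Y\|$ in
  \eqref{eq:PiW} gives
  \begin{displaymath}
    \Pi^*\le\lambda R+M^2/4,\qquad W^*\le\lambda R+M^2/2 .
  \end{displaymath}
  By the Cauchy--Schwarz inequality and \eqref{eq:account}, $M^2$ is at
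  most $(K+4A_n)(\Pi-R)$ and also at most $(K+2B_n)(W-R)$.
\end{proof}

For auxiliary stores a common price is supplied by
Theorem~\ref{thm:substitutes}.

\begin{proposition}
  \label{prop:common}
  Consider $n$ auxiliary stores with the same weights, and vectors
  $\ell_1,\dots,\ell_n\in\R^T$ with mean $\bar\ell$.  There is
  $\ell\in\R^T$ such that
  \begin{displaymath}
    \sum_jg_j(\ell)\le\sum_jg_j(\ell_j),\qquad
    |\ell-\bar\ell|^2\le\Bigl(1-\frac1n\Bigr)\sum_j|\ell_j-\bar\ell|^2 .
  \end{displaymath}
  Further, $|\ell-w|^2\le\sum_j|\ell_j-w|^2$ for every $w\in\R^T$.
\end{proposition}
\begin{proof}
  Put $U=\sum_j|\ell_j-\bar\ell|^2$ and $\rho=\sqrt{(1-1/n)U}$.  For
  $\tau>0$ consider
  \begin{displaymath}
    \Lambda(a;y_1,\dots,y_n)
    =-\sum_j\Bigl(\ip a{y_j}+k_j(y_j)+\frac\tau2|y_j|^2\Bigr),
  \end{displaymath}
  to be minimised over the ball $|a-\bar\ell|\le\rho$ and maximised over
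  feasible $y_1,\dots,y_n$.  Both sets are compact and convex, and
  $\Lambda$ is continuous, affine in~$a$ and concave in the~$y_j$.  So
  there is a saddle point $(a^\tau;y_1,\dots,y_n)$.

  Each $y_j$ is then the response of store~$j$ to $a^\tau$.  With
  $Y=\sum_jy_j$, Theorem~\ref{thm:substitutes} gives
  $\sum_j|y_j|^2\le|Y|^2$, that is, $\sum_j|y_j-Y/n|^2\le(1-1/n)|Y|^2$.
  Since $a^\tau$ maximises $\ip aY$ over the ball,
  \begin{displaymath}
    \ip{a^\tau}Y=\ip{\bar\ell}Y+\rho|Y|
    \ge\ip{\bar\ell}Y+\sum_j\ip{\ell_j-\bar\ell}{y_j-Y/n}
    =\sum_j\ip{\ell_j}{y_j}.
  \end{displaymath}
  The saddle value is therefore at most $\sum_jg_j(\ell_j)$.  As the
  feasible sets are bounded, it is at least $\sum_jg_j(a^\tau)-O(\tau)$.
  Any limit point $\ell$ of $a^\tau$ as $\tau\to0$ has the first two
  properties.  The last follows from the Cauchy--Schwarz inequality, since
  \begin{displaymath}
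    |\ell-w|^2\le\bigl(\rho+|\bar\ell-w|\bigr)^2
    \le U+n|\bar\ell-w|^2=\sum_j|\ell_j-w|^2 .\qedhere
  \end{displaymath}
\end{proof}

We now construct common prices for the actual stores.  Say that the
equilibrium has \emph{slack rates} if $-P_{Oj}<x_t(S_j)<P_{Ij}$ for all
$j$ and $t$; the capacity constraints may still bind.  Say that the stores
are \emph{proportional}, with shares $\theta_j>0$ summing to~$1$, if they
have a common efficiency and
$(E_j,s_j,P_{Ij},P_{Oj})=\theta_j(E,s,P_I,P_O)$ for some $E,s,P_I,P_O$.

\begin{proposition}
  \label{prop:prices}
  There is a $(\lambda,K)$-price in each of the following cases:
  \begin{compactenum}[(i)]
  \item the stores are lossless, $1\le\lambda\le\kappa$ and
    $K=(1-1/n)\kappa/\lambda$;
  \item the equilibrium has slack rates, $\lambda=1$ and $K=1-1/n$;
  \item the stores are proportional, $\lambda=1$ and
    $K=\sum_j\theta_j^2-1/n$;
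  \item the stores are arbitrary, $\lambda=\Gamma$ and $K=\kappa\Gamma^2$.
  \end{compactenum}
\end{proposition}
\begin{proof}
  We note first that, for real numbers $\theta_j$ summing to~$1$,
  \begin{equation}
    \label{eq:average}
    \Bigl(\sum_j\theta_ju_{jt}-\bar u_t\Bigr)^2
    \le\Bigl(\sum_j\theta_j^2-\frac1n\Bigr)\sum_j(u_{jt}-\bar u_t)^2 ,
  \end{equation}
  since the quantity squared on the left is
  $\sum_j(\theta_j-1/n)(u_{jt}-\bar u_t)$.

  (i) Let $p'_{\max}=\max_tp'_t$ and
  $\omega_t=\min(\lambda,\,p'_{\max}/p'_t)\in[1,\lambda]$.  Then, for all
  $a\in\R^T$,
  \begin{displaymath}
    |a|^2\le p'_{\max}\|a\|_*^2\le(\kappa/\lambda)|a|^2 .
  \end{displaymath}
  Associate with store~$j$ the auxiliary store with the same parameters
  and $c_j=0$.  Its level increments $\omega_ty_t$ range over a set which
  includes the increments of every policy of store~$j$.  Conversely these
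  increments, divided by~$\lambda$, are those of a policy of store~$j$.
  Hence $f_j\le g_j\le\lambda f_j$.  Apply Proposition~\ref{prop:common}
  with $\ell_j=u_j$, and take $v=\ell$.

  (ii) Let $\mu_j$ be a multiplier for store~$j$ as a price taker at
  prices~$u_j$.  The function $u_{jt}h_j(x)-\mu_{jt}x$ is convex and
  positively homogeneous in~$x$, and has a local minimum at $x_t(S_j)$.
  It is therefore nonnegative, and vanishes at that point.  With the case
  of equality in \eqref{eq:L}, this gives
  \begin{equation}
    \label{eq:mu}
    \epsilon_ju_{jt}\le\mu_{jt}\le u_{jt}\quad\text{for all $t$},\qquad
    f_j(u_j)=L_j(\mu_j).
  \end{equation}
  Conversely, if $\epsilon_jv_t\le\nu_t\le v_t$ for all~$t$, then
  $v_th_j(x)\ge\nu_tx$ for all~$x$, and so $f_j(v)\le L_j(\nu)$
  by~\eqref{eq:L}.

  Let $I_t=[\min_ju_{jt},\max_ju_{jt}]$.  By \eqref{eq:average}, any $v$
  with $v_t\in I_t$ for all~$t$ satisfies the second condition for a
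  $(1,1-1/n)$-price.  If the $I_t$ have a common point, take $v$ constant
  and equal to it; then every $f_j(v)$ is zero.  Otherwise we use the
  familiar path which moves only when it must.  Let $t^*$ be the first
  time at which $\bigcap_{t\le t^*}I_t$ is empty.  For $t<t^*$ let $v_t$
  be the point of $\bigcap_{r<t^*}I_r$ nearest to $I_{t^*}$, and for
  $t\ge t^*$ let $v_t$ be the point of $I_t$ nearest to $v_{t-1}$.

  Fix $j$, and extend $u_j$ and $\mu_j$ to the real interval $[1,T]$ by
  linear interpolation.  We claim that $v_t=u_j(\sigma_t)$ for some
  nondecreasing sequence $(\sigma_t)$.  Suppose that $I_{t^*}$ lies above
  $v_1$, the other case being symmetric.  Then $v_1=\max I_r$ for some
  $r<t^*$, so that $u_{jr}\le v_1<u_{jt^*}$.  Hence $u_j$ takes the value
  $v_1$ at a point of $[1,t^*]$, which we use as $\sigma_t$ for all
  $t<t^*$.  For $t\ge t^*$ the value $v_t$ lies between
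  $v_{t-1}=u_j(\sigma_{t-1})$ and $u_{jt}$, and the intermediate value
  theorem provides $\sigma_t\in[\sigma_{t-1},t]$.  This proves the claim.
  Now $\nu_t=\mu_j(\sigma_t)$ satisfies $\epsilon_jv_t\le\nu_t\le v_t$,
  and its total rise and total fall are no greater than those of~$\mu_j$.
  Thus $f_j(v)\le L_j(\nu)\le L_j(\mu_j)=f_j(u_j)$.

  (iii) Here $f_j=\theta_jf$ for a single convex function~$f$.  Take
  $v=\sum_j\theta_ju_j$.  Then
  $\sum_jf_j(v)=f(v)\le\sum_jf_j(u_j)$, and \eqref{eq:average} applies.

  (iv) Take $\omega_t=1$, and associate with store~$j$ the auxiliary store
  with the same parameters and $c_j=-\log\epsilon_j$.  The two have the
  same policies and, as in \eqref{eq:fcycles},
  $g_j(a)=\max_S\sum\alpha(a_t-a_r-c_j)^+$.  For
  $\xi,\eta\in[p_{\min},p_{\max}]$ the mean value theorem gives
  \begin{equation}
    \label{eq:log}
    p_{\min}(\log\xi-\log\eta-c_j)^+\le(\epsilon_j\xi-\eta)^+
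    \le p_{\max}(\log\xi-\log\eta-c_j)^+ .
  \end{equation}
  By Proposition~\ref{prop:nash} all the $u_{jt}$ lie in this interval.
  So, with $\ell_j=\log u_j$ taken componentwise,
  $p_{\min}g_j(\ell_j)\le f_j(u_j)$.  Let $\ell$ be given by
  Proposition~\ref{prop:common}, and define $\log v$ by truncating each
  component of $\ell$ to $[\log p_{\min},\log p_{\max}]$.  Truncation of a
  vector~$a$ increases none of the terms $(a_t-a_r-c_j)^+$, and so
  \eqref{eq:log} gives
  $f_j(v)\le p_{\max}g_j(\log v)\le p_{\max}g_j(\ell)$.  Therefore
  $\sum_jf_j(v)\le\Gamma\sum_jf_j(u_j)$.  Truncation also does not
  increase the distance to $w=\log\bar u$, so that
  \begin{displaymath}
    |v-\bar u|^2\le p_{\max}^2|\ell-w|^2
    \le p_{\max}^2\sum_j|\ell_j-w|^2\le\Gamma^2\sum_j|u_j-\bar u|^2 .
  \end{displaymath}
  Passing to the norm $\|\cdot\|_*$ costs a further factor~$\kappa$.
\end{proof}

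\subsection{The competitive solution}

We can now prove the main result.

\begin{theorem}
  \label{thm:main}
  Given the price functions~\eqref{eq:linear}, consider a Nash equilibrium
  between $n$ stores, and suppose that at least one of the following
  holds:
  \begin{compactenum}[(a)]
  \item the stores are lossless and $\kappa\le(n+3)/4$;
  \item the equilibrium has slack rates;
  \item the stores are proportional.
  \end{compactenum}
  Then
  \begin{displaymath}
    \Pi\ge\frac4{n+3}\,\Pi^* .
  \end{displaymath}
  With the condition on $\kappa$ in (a) replaced by
  $\kappa\le(3n+5)/(2n+4)$, we have similarly
  \begin{displaymath}
    W\ge\frac{2n+4}{3n+5}\,W^* .
  \end{displaymath}
  For every $n$ both constants are best possible in each of the three
  cases, and in cases (a) and (c) this is so even when $\kappa=1$.
\end{theorem}
\begin{proof}
  Proposition~\ref{prop:prices} gives a $(\lambda,K)$-price with
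  $K=1-1/n$, where $\lambda=\kappa$ in case (a) and $\lambda=1$ in the
  other cases.  For this $K$ we have $A_n+K/4=(n+3)/4$ and
  $B_n+K/2=(3n+5)/(2n+4)$, so that the bounds follow from
  Proposition~\ref{prop:reduction}.  Sharpness is shown in
  Examples~\ref{ex:rates} and~\ref{ex:losses} below.
\end{proof}

The next theorem needs no hypothesis on the stores.  It shows that, for
given $\kappa$ and $\Gamma$, the leading term $4/n$ found in~\cite{CFZ} is
a lower bound for every collection of stores, up to an error $O(n^{-2})$.

\begin{theorem}
  \label{thm:general}
  Given the price functions~\eqref{eq:linear}, every Nash equilibrium
  between $n$ stores, with arbitrary capacities, rates, efficiencies and
  initial levels, satisfies
  \begin{displaymath}
    \Pi^*\le\bigl(A_n+\kappa\Gamma^2/4\bigr)\Pi,\qquad
    W^*\le\bigl(B_n+\kappa\Gamma^2/2\bigr)W .
  \end{displaymath}
  If the stores are lossless, then also
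  \begin{displaymath}
    \Pi^*\le\bigl(A_n+\sqrt\kappa\bigr)\Pi,\qquad
    W^*\le\bigl(B_n+\sqrt\kappa\bigr)W .
  \end{displaymath}
\end{theorem}
\begin{proof}
  Combine Proposition~\ref{prop:reduction} with
  Proposition~\ref{prop:prices}(iv), noting that $A_n,B_n\ge1$ and
  $\Gamma\le1+\Gamma^2/4$.  For lossless stores use instead
  Proposition~\ref{prop:prices}(i) with $\lambda=\sqrt\kappa$.
\end{proof}

Together with Examples~\ref{ex:rates} and~\ref{ex:kappa}, this determines
the worst case for $n\ge2$ lossless stores whose price sensitivities vary
by a factor of at most~$\kappa$.  Up to absolute constant factors, the
supremum of $\Pi^*/\Pi$ is $n+\sqrt\kappa$ and that of $W^*/W$ is
$\sqrt\kappa$.

There is also a bound in the opposite direction.  A group of large stores
erodes the profit of the whole collection, whatever the other stores may
be.

\begin{theorem}
  \label{thm:upper}
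  Given the price functions~\eqref{eq:linear}, suppose that at a Nash
  equilibrium there are $m\ge1$ stores~$j$ which have efficiency
  $\max_i\epsilon_i$, never trade at their maximum rates, and satisfy
  $0<S_{jt}<E_j$ for $1\le t<T$.  Then
  \begin{displaymath}
    \Pi\le\frac{4m}{(m+1)^2}\,\Pi^* .
  \end{displaymath}
\end{theorem}
\begin{proof}
  Among these $m$ stores choose $j$ with $\|z_j\|$ least, so that
  $\Pi\ge m\|z_j\|^2$ by~\eqref{eq:account}.  Its multiplier satisfies
  \eqref{eq:mu}, and by \eqref{eq:slack} is a constant~$\mu$.  For every
  store~$i$ we have $\epsilon_iu_{jt}\le\mu\le u_{jt}$, and so
  $u_j\cdot z_i\ge\mu\sum_tx_t(S_i)=0$.  Hence
  \begin{displaymath}
    \Pi=-u_j\cdot Z+\sum_tp'_tz_{jt}Z_t\le\|z_j\|\,\|Z\|
    \le\sqrt{\Pi/m}\,\|Z\|,
  \end{displaymath}
  which gives $\|Z\|^2\ge m\Pi$.  Now multiply the trades of all the
  stores by $\theta=(m+1)/(2m)\le1$.  This is feasible, and the total
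  profit becomes
  \begin{displaymath}
    \theta\Pi+\theta(1-\theta)\|Z\|^2\ge\frac{(m+1)^2}{4m}\,\Pi .\qedhere
  \end{displaymath}
\end{proof}

\begin{remark}
  For proportional stores with Herfindahl index $H=\sum_j\theta_j^2$,
  Propositions~\ref{prop:reduction} and~\ref{prop:prices}(iii) give the
  finer bounds
  \begin{displaymath}
    \Pi^*\le\frac{n+2+H}4\,\Pi,\qquad
    W^*\le\Bigl(\frac{2n+3}{2n+4}+\frac H2\Bigr)W .
  \end{displaymath}
  (For a welfare bound of this kind in a different model
  see~\cite{ABBX}.)  For identical stores $H=1/n$ and the constants are
  $A_n$ and $B_n$.  If the stores are also unconstrained, then
  Theorem~\ref{thm:upper} applies with $m=n$, and we recover the identity
  $\Pi=4n\Pi^*/(n+1)^2$ of~\cite{CFZ}.
\end{remark}

\subsection{Examples}

In each example the stores start and finish empty.  We specify the
policies and the clearing prices~$q_t$, and then define
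$\bar p_t=q_t-p'_tZ_t$.  The constant $C$ is taken large enough for the
standing assumptions to hold.  In the first two examples $\beta\ge2$ is a
parameter, $X=\beta+n-1$ and $D=\beta+X$.

\begin{example}
  \label{ex:rates}
  Let $N\ge2$, $T=N^2+1$ and $p'_t=1$ for all~$t$, and call the times
  $2,\dots,N+1$ the \emph{peak}.  All stores are lossless.  Each store
  $j\ge2$ has $E_j=P_{Ij}=1$ and $P_{Oj}=N^{-2}$, and store~1 has these
  dimensions multiplied by $DN^2$.  Thus both (a) and (c) of
  Theorem~\ref{thm:main} hold.

  Store~1 buys $\beta$ at time~1 and sells it evenly over the peak.  Every
  other store buys $1$ at time~1 and sells $N^{-2}$ at each later time.
  Let $q_1=C$, let $q_t=C+\beta+\beta/N$ during the peak, and let
  $q_t=C+1+N^{-2}$ afterwards.  Then $u_{1t}$ equals $C+\beta$ until the
  peak ends and is a smaller constant thereafter, so that
  $f_1(u_1)=0=-u_1\cdot z_1$.  For $j\ge2$, $u_{jt}$ equals $C+1$ outside
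  the peak and is greater during it, when store~$j$ sells at its maximum
  rate.  By Proposition~\ref{prop:nash} we have an equilibrium.

  As $N\to\infty$ each $f_j(u_j)$ is $O(1/N)$, and \eqref{eq:account}
  gives
  \begin{displaymath}
    \Pi\to\beta^2+n-1,\qquad W\to\beta^2+n-1+X^2/2 .
  \end{displaymath}
  On the other hand $\bar p_t-\bar p_1\ge D$ during the peak.  Let store~1
  act alone, buying $y\le D$ at time~1 and selling it evenly over the
  peak.  The profit is at least $Dy-(1+1/N)y^2$ and the welfare gain is at
  least $Dy-\frac12(1+1/N)y^2$.  Hence
  \begin{equation}
    \label{eq:limits}
    \liminf\frac{\Pi^*}\Pi\ge\frac{D^2}{4(\beta^2+n-1)},\qquad
    \liminf\frac{W^*}W\ge\frac{D^2}{2(\beta^2+n-1)+X^2}.
  \end{equation}
  The first bound equals $(n+3)/4$ when $\beta=2$, and the second equals
  $(3n+5)/(2n+4)$ when $\beta=n+3$.

  It is suggested in~\cite{CFZ} that constraints lessen the harm which
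  stores do to each other.  By the preceding remark this is so for
  identical stores.  Since $4/(n+3)<4n/(n+1)^2$ for $n\ge2$, it can fail
  for stores which differ only in size.
\end{example}

\begin{example}
  \label{ex:losses}
  Here efficiencies play the part of unequal production costs.  Let $T=2$,
  $p'_1=1$ and $p'_2=\delta$, and let all capacities and rates equal~$D$.
  Store~1 is lossless and buys $\beta$ at time~1, and each other store
  buys~$1$.  Let $q_1=C$ and $q_2=C+(1+\delta)\beta$.  Give the stores
  $j\ge2$ an efficiency $\epsilon\in(0,1)$ which solves
  $\epsilon(q_2-\delta\epsilon)=C+1$; one exists since $q_2-\delta>C+1$.
  Then $u_{j1}=\epsilon_ju_{j2}$ for every~$j$.  So we have an equilibrium
  with slack rates, in which every $f_j(u_j)$ is zero.  Again
  $\bar p_2-\bar p_1\ge D$, and the calculation of Example~\ref{ex:rates}
  gives \eqref{eq:limits} as $\delta\to0$.
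\end{example}

\begin{example}
  \label{ex:kappa}
  In this example cross-charging is essential, and must take place while
  the market is thin.  Let $N\ge2$ and $T=N+2$.  Let $p'_1=p'_T=1$, and
  $p'_t=N^2$ at the $N$ intermediate times, so that $\kappa=N^2$.  There
  are two lossless stores of capacity~$1$, with $P_{I1}=P_{O2}=1$ and
  $P_{O1}=P_{I2}=1/N$.  (For $n>2$ add stores of zero capacity.)  Take
  \begin{gather*}
    z_1=\Bigl(\frac2N,-\frac1{N^2},\dots,-\frac1{N^2},-\frac1N\Bigr),\qquad
    z_2=\Bigl(\frac1N,\frac1{N^2},\dots,\frac1{N^2},-\frac2N\Bigr),\\
    q=\Bigl(C-1-\frac2N,\;C,\dots,C,\;C+1+\frac2N\Bigr).
  \end{gather*}
  Then $u_{1t}=C-1$ except at time~$T$, when it is greater and store~1
  sells at its maximum rate.  Similarly $u_{2t}=C+1$ except at time~1,
  when it is smaller and store~2 buys at its maximum rate.  So this is an
  equilibrium, with $\Pi=6/N+12/N^2$ and $W=6/N+21/N^2$.

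  Under cooperation store~1 may buy $y\le1$ at time~1 and pass it evenly
  to store~2 over the intermediate times, and store~2 may sell it at
  time~$T$.  Since $\bar p_T-\bar p_1\ge2$, this gives
  $\Pi^*\ge\max_y(2y-2y^2)=1/2$ and $W^*\ge\max_y(2y-y^2)=1$.  Both
  $\Pi^*/\Pi$ and $W^*/W$ are therefore at least $\sqrt\kappa/24$.  In
  particular, linearity of the price functions does not by itself bound
  either ratio once the stores are unequal.
\end{example}

\section{Variant problems}
\label{sec:variant}

The construction of a common price makes little use of the form of the
costs, and we note two consequences.

\paragraph{Operating costs.}
Suppose that the stores are lossless, but that store~$j$ pays $c_j\ge0$
for each unit of output, for example on account of wear.  Deduct these
payments from profit, welfare and~$f_j$.  In the proof of
Proposition~\ref{prop:prices}(i), give the auxiliary stores the same
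charges~$c_j$.  Then still $f_j\le g_j\le\lambda f_j$, and
\eqref{eq:account} and the bounds of Proposition~\ref{prop:reduction} are
unchanged.  So the bounds for lossless stores in Theorems~\ref{thm:main}
and~\ref{thm:general} continue to hold.

\paragraph{Nonlinear price functions.}
Suppose that each $p_t$ is continuously differentiable with positive
derivative and that, as in~\cite{CFZ}, the cost to a store at each time is
a convex increasing function of its own purchase.  Suppose also that, for
each~$t$, the derivative of $p_t$ varies by a factor of at most
$\gamma\ge1$ over the range of possible total purchases.  Given an
equilibrium, let $p'_t$ now denote the derivative at~$Z_t$, and define
$\kappa$, the norms and the marginal prices accordingly.

\begin{theorem}
  \label{thm:nonlinear}
  For such price functions and $n\ge2$, under any of the conditions
  (a)--(c) of Theorem~\ref{thm:main},
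  \begin{displaymath}
    \Pi\ge\frac4{n\gamma+2+1/\gamma}\,\Pi^* .
  \end{displaymath}
\end{theorem}
\begin{proof}
  The first assertion of Proposition~\ref{prop:nash}, the formula for
  $\Pi$ in \eqref{eq:account}, and parts (i)--(iii) of
  Proposition~\ref{prop:prices} do not use linearity.  So there is a
  $(\lambda,K)$-price $v$ with $K=1-1/n$ and $\lambda\le(n+3)/4$.  Put
  $d=v-\bar u$.  Any set of policies, with total purchases~$Y$, earns at
  most $\lambda R+\sum_tY_t(v_t-p_t(Y_t))$.  Write
  $p_t(Y_t)=q_t+r_tp'_t(Y_t-Z_t)$, where $1/\gamma\le r_t\le\gamma$, and
  note that $v_t-q_t=d_t+p'_tZ_t/n$.  Completing the square and using the
  Cauchy--Schwarz inequality, we obtain
  \begin{align*}
    Y_t\bigl(v_t-p_t(Y_t)\bigr)
    &\le\frac{\bigl(d_t+(r_t+1/n)p'_tZ_t\bigr)^2}{4r_tp'_t}\\
    &\le\frac{nr_t+2+1/r_t}4
    \Bigl(\frac{d_t^2}{Kp'_t}+\frac{p'_tZ_t^2}n\Bigr).
  \end{align*}
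  The first factor on the right is at most $(n\gamma+2+1/\gamma)/4$, and
  so is~$\lambda$.  The second factor sums over~$t$ to at most
  $V+\|Z\|^2/n=\Pi-R$.
\end{proof}

For single-period bounds which similarly depend on a ratio of slopes
see~\cite{TX}.

\section{Conclusions}
\label{sec:conclusions}

We have bounded the losses caused by competition between stores which may
differ in capacity, rates, efficiency and initial level.  In any given
market with linear price functions, $n$ stores retain at least a fraction
$4/n-O(n^{-2})$ of their cooperative profit.  The exact worst case is
$4/(n+3)$ for lossless stores facing moderately varying price
sensitivities, for stores whose rate constraints do not bind, and for
proportional stores.  The corresponding guarantee for welfare decreases
from $3/4$ to $2/3$ as the number of stores grows.  When the stores must
exchange energy at times at which the market is thin, both losses may be
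much greater, and for lossless stores we have found their exact order.

We do not know the best dependence on $\kappa$ and $\Gamma$ in
Theorem~\ref{thm:general} for stores which have losses, different shapes
and binding rate constraints.  Our arguments also assume deterministic
prices, and we leave open whether the bounds extend to the stochastic
settings of~\cite{ABBX,JNS}.

\end{document}
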